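# Missing Null Cases Reveal the Noise in Belief Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study case data from which some or all null cases have been removed, and which have then been contaminated by noise of a different, unknown level at each node. Each defect is known to mislead belief network learning. We show that the first defect cures the second. If every Markov blanket has at most $\Delta$ nodes, and at least $2\Delta+3$ nodes can each be abnormal alone, then the data determine all noise levels, the proportion of removed cases, and the entire underlying distribution. This holds for all parameter values, with no node order given, and it fails when the null cases are kept. The bound $2\Delta+3$ is optimal within a factor of two. The proof gives a closed formula for the noise levels and an algorithm whose sample size is logarithmic in the number of nodes. For noisy-or networks with a given node order, three roots suffice whatever the degrees, and two do not. An extension to multi-valued variables and other noise models is also given.

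## 1 Introduction

Methods for constructing belief networks, such as the K2 algorithm of Cooper and Herskovits[5], assume that the cases are drawn from the distribution to be learned. Peng, Zhou and Cho[14] examined two departures from this assumption. One is the absence of *null cases*, in which every variable is normal: healthy people seldom appear in a clinic's records. The other is noise that inverts recorded values. They analyzed the two defects separately and proposed a remedy for each. Their remedies for K2 on non-null data need prior knowledge of the roots or of the proportion of null cases. Their final experiments combine the defects, first discarding the null cases and then adding noise.

Noise has since been studied extensively for complete data. Bresler, Mossel and Sly[3] recover Markov networks of bounded degree under sufficiently weak noise, and show by example that unknown noise can make different graphs indistinguishable. Goel, Kane and Klivans[9] learn Ising models when the noise levels are known, and remark that it is unclear how to estimate the level. For unknown and unequal levels, Katiyar, Shah and Caramanis[12] recover binary trees up to exchanges of leaves with their neighbors, an ambiguity which cannot be removed in general. This has been extended to trees of multi-valued variables[4,11]. In the absence of noise, estimating a missing null cell from an independence model is classical[7].

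We ask how much of the network can still be recovered when both defects are present. One would expect less than with noise alone. In fact, under mild conditions, everything can be recovered. The removed null cases act as a mixture component of negative weight whose true values are all known. This component calibrates the noise, although none of its cases is ever seen.

The difficulty is to separate that component from an unknown network. When three variables are independent in the network, the separation is a latent class calculation[1,2], of a kind also used for noisy-or networks with hidden causes[10]. In general only conditional independences are available, and conditioning on noisy variables destroys them. We overcome this with a statistic of pairs of cases which conditions exactly on noisy variables without knowing their noise levels. It uses sums and differences of two independent copies, a device familiar from Ginibre's work on correlation inequalities[8]. To our knowledge, the identification of noise through missing null cases has not been observed before.

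Section 2 defines the networks and the data. Section 3 derives the formula for a noise level. Section 4 treats unknown structures and finite databases. Section 5 removes the degree bound for two classes of networks, and Section 6 lists limitations and open questions. The longer proofs are in the appendix.

## 2 Background

In this section we describe the networks considered and the way the data are produced.

### 2.1 The Networks

Let $P$ be the distribution of a case $v=(v_1,\dots,v_n)$. The variables are binary except in Theorem 6, and 0 is the normal value. We write $v_K$ for the variables in a set $K$, $\mathbf 0$ for the null case, and $p_\emptyset=P(\mathbf 0)$. The case in which only $v_a$ equals one is denoted by $e_a$.

We say that $P$ has *degree at most* $\Delta$ if there is an undirected graph of maximum degree at most $\Delta$ such that each $v_a$ is independent of all other variables, given its set of neighbors $\partial a$. For a belief network one may take $\partial a$ to be the Markov blanket of $a$, namely its parents, its children and their other parents.

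A node $a$ is *spontaneous* if $P(e_a)>0$. When $P$ is strictly positive, every node is spontaneous. Suppose $p_\emptyset>0$, and let $a,b$ be spontaneous and not adjacent. The odds of $v_a=1$ are the same whether the remaining variables form $\mathbf 0$ or $e_b$, so

$$P(e_a+e_b)=P(e_a)P(e_b)/p_\emptyset>0. \tag{1}$$

In a *noisy-or network*[13,14], the roots are independent with priors in $(0,1)$, and each non-root satisfies

$$P(v_j=0\mid v_1,\dots,v_{j-1})=\prod_{i<j}(1-c_{ij}v_i). \tag{2}$$

The causal strength $c_{ij}$ lies in $(0,1)$ if $i$ is a parent of $j$, and is zero otherwise. Equivalently, each link is open independently with probability $c_{ij}$, and a node equals one exactly when an open path leads to it from a root equal to one. Hence turning on a root never lowers the probability that another node is on. The spontaneous nodes of such a network are its roots.

### 2.2 The Data

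Let $\beta\ge0$ be the number of null cases removed per case retained. The retained cases have the distribution

$$\hat P=(1+\beta)P-\beta\,\delta_{\mathbf 0}, \tag{3}$$

where $\delta_{\mathbf 0}$ is the point mass at the null case. Any $\beta\geq 0$ for which $\hat P$ is nonnegative is allowed. Removing all null cases corresponds to $\beta=p_\emptyset/(1-p_\emptyset)$, as in[14].

Each variable of a retained case is then inverted independently with probability $\eta_i\in[0,1/2)$. The observed case is denoted by $v^*$ and its distribution by $P^*$. We put

$$\rho_i=1-2\eta_i,\qquad \rho_K=\prod_{k\in K}\rho_k,$$

so that $E[v_i^*\mid v]=\eta_i+\rho_iv_i$.

A *model* is a triple $M=(P,\beta,\eta)$, and two models are *indistinguishable* if they have the same $P^*$. Since every $\rho_i>0$, the noise is an invertible linear map, and $P^*$ and $\eta$ together determine $\hat P$. The main task is therefore to find $\eta$.

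## 3 Learning With One Known Independence

In this section we show that a single conditional independence in $P$ gives a noise level in closed form.

Let $a,b,j$ be distinct nodes, and let $K$ be a set containing none of them. For two cases $x$ and $y$ define

$$W=(x_a-y_a)(x_b-y_b)\prod_{k\in K}(1-x_k-y_k),$$

$$f_0=1,\qquad f_1=1-x_j-y_j,\qquad f_2=(1-2x_j)(1-2y_j).$$

With $x$ and $y$ drawn independently from $P^*$, let

$$A_m=E[Wf_m],\qquad m=0,1,2. \tag{4}$$

These three numbers depend on the observed distribution alone. We also use a quantity which can be computed once the noise levels are known:

$$B=E\Big[(v_a^*-\eta_a)(v_b^*-\eta_b)\prod_{k\in K}(1-\eta_k-v_k^*)\Big]. \tag{5}$$

**Theorem 1:** Suppose that under $P$, $v_a$ is independent of $(v_b,v_j)$ given $v_K$. Let $F$ be the event $\{v_a=v_b=1,\ v_K=\mathbf 0\}$. Then

$$A_0=-2\beta(1+\beta)\rho_a\rho_b\rho_KP(F)=-2\beta B. \tag{6}$$

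If $A_0\ne0$, then $A_1/A_0$ and $A_2/A_0$ lie in $[-1,1]$, and

$$\rho_j=\frac{A_1}{A_0}+\sqrt{\Big(\frac{A_1}{A_0}\Big)^2-\frac{A_2}{A_0}}. \tag{7}$$

**Proof:** Let $v$ and $w$ be the noise-free cases behind $x$ and $y$. Given $v$ and $w$, the coordinates of $x$ and $y$ are independent, with

$$
\begin{aligned}
E[x_i-y_i\mid v,w]&=\rho_i(v_i-w_i),\\
E[1-x_i-y_i\mid v,w]&=\rho_i(1-v_i-w_i),\\
E[(1-2x_i)(1-2y_i)\mid v,w]&=\rho_i^2(1-2v_i)(1-2w_i).
\end{aligned}
$$

Therefore $A_m=\rho_a\rho_b\rho_K\rho_j^m\,E_{\hat P\times\hat P}[Wf_m]$.

The function $Wf_m$ is symmetric in the two cases and vanishes when both are null. By Eq. (3),

$$E_{\hat P\times\hat P}[Wf_m]=(1+\beta)^2E_{P\times P}[Wf_m]-2\beta(1+\beta)E_{P\times\delta_{\mathbf 0}}[Wf_m].$$

The first term is zero. Indeed, $W$ vanishes unless $v_K=w_K$. Given any common value of $v_K$ and $w_K$, the difference $v_a-w_a$ has mean zero and is independent of $(v_b,v_j,w_b,w_j)$.

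In the second term $w=\mathbf 0$. Then $W$ is the indicator of $F$, while $f_1=1-v_j$ and $f_2=1-2v_j$. Taking $m=0$ gives the first equality in Eq. (6). The second follows from

$$B=\rho_a\rho_b\rho_K\hat P(F)=(1+\beta)\rho_a\rho_b\rho_KP(F).$$

If $A_0\neq0$, put $q=P(v_j=1\mid F)$. Taking $m=1,2$ gives

$$A_1/A_0=\rho_j(1-q),\qquad A_2/A_0=\rho_j^2(1-2q).$$

Both lie in $[-1,1]$, and the square root in Eq. (7) equals $\rho_jq$. □

The unknown noise levels of $a$, $b$ and $K$ cancel in Eq. (7). When $\beta=0$, all three statistics vanish, so the information in them comes entirely from the removal of null cases.

## 4 Learning With Unknown Structure

We now drop the assumption that an independence is known. Two sparse networks always share many independences, even when their structures are unrelated, and Theorem 1 can be applied to both at once.

**Theorem 2:** Let $M=(P,\beta,\eta)$ and $M'=(P',\beta',\eta')$ be indistinguishable, where $P$ and $P'$ have degree at most $\Delta$. If $\beta>0$ and $P$ has at least $2\Delta+3$ spontaneous nodes, then $M=M'$. If one graph of maximum degree at most $\Delta$ serves for both $P$ and $P'$, then $\Delta+3$ spontaneous nodes suffice.

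**Proof:** Let $H$ be the union of the two graphs, and let $D$ be its maximum degree. In either case $P$ has at least $D+3$ spontaneous nodes.

Fix a node $j$. Choose a spontaneous node $a\ne j$ which is not adjacent to $j$ in $H$, and let $K$ be the set of its neighbors in $H$. Since $|K\cup\{a,j\}|\le D+2$, there is a spontaneous node $b$ outside this set.

Under both $P$ and $P'$, the variable $v_a$ is independent of $(v_b,v_j)$ given $v_K$. Since $\beta>0$ forces $p_\emptyset>0$, Eq. (1) gives $P(F)\ge P(e_a+e_b)>0$. Thus $A_0\ne0$ by Eq. (6). The numbers $A_m$ are the same for both models, so Eq. (7) gives $\rho_j=\rho'_j$.

As $j$ was arbitrary, $\eta=\eta'$ and hence $\hat P=\hat P'$. The two models now have the same $B$, and Eq. (6) gives $\beta=\beta'$. Finally, $P=P'$ by Eq. (3). □

Whatever can be determined from ideal data can thus be determined from noisy non-null data. No faithfulness or genericity is assumed, and the noise levels may be arbitrarily close to $1/2$. The ratio $\beta$, which the extended K2 of[14] takes as prior knowledge, is determined as well.

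The condition $\beta>0$ cannot be dropped. Consider a chain $v_1\to v_2\to\cdots\to v_7$ in which $v_1$ is a fair coin and each later node copies its parent with probability $3/4$. Let $\eta_2=1/4$, with no noise elsewhere. When $\beta=0$, both $v_1^*$ and $v_2^*$ are copies of $v_2$, independently inverted with probability $1/4$. Exchanging nodes 1 and 2 therefore gives a different chain with the same data. This is the ambiguity described in[12]. By Theorem 2 with $\Delta=2$, it disappears as soon as any positive fraction of the null cases is removed.

The next theorem shows that a number of spontaneous nodes proportional to $\Delta$ is needed.

**Theorem 3:** Let $\beta>0$, and suppose that under $P$ the variable $v_n$ is independent of the others and has prior $p\in(0,1)$. Let $\eta_n>0$, with no noise elsewhere. Then $M$ is indistinguishable from a noise-free model in which $0<\beta'<\beta$ and $v_n$ is again independent of the others.

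**Proof:** Write $P=Q\times\mathrm{Ber}(p)$, where $\mathrm{Ber}$ denotes a Bernoulli distribution. Put $p^*=\eta_n+\rho_np$ and $\lambda=\eta_n/p^*\in(0,1)$. Then $\mathrm{Ber}(\eta_n)=\lambda\,\mathrm{Ber}(p^*)+(1-\lambda)\,\mathrm{Ber}(0)$. Letting $\delta$ be the null point mass on the first $n-1$ nodes, we have

$$
\begin{aligned}
P^*&=(1+\beta)\,Q\times\mathrm{Ber}(p^*)-\beta\,\delta\times\mathrm{Ber}(\eta_n)\\
&=\big[(1+\beta)Q-\beta\lambda\delta\big]\times\mathrm{Ber}(p^*)-\beta(1-\lambda)\delta_{\mathbf 0}.
\end{aligned}
$$

Set $\beta'=\beta(1-\lambda)$. The measure in brackets has total mass $1+\beta'$. It is positive at the null case, because $(1+\beta)Q(\mathbf 0)\ge(1+\beta)p_\emptyset\ge\beta>\beta\lambda$. It therefore equals $(1+\beta')Q'$ for a distribution $Q'$, and we take $P'=Q'\times\mathrm{Ber}(p^*)$. □

Take $n=\Delta+2$ and $Q$ strictly positive. A clique on $\Delta+1$ nodes together with an isolated node serves as the graph of both models, and all $\Delta+2$ nodes are spontaneous. Hence the bound $\Delta+3$ in Theorem 2 is exact, and $2\Delta+3$ is optimal within a factor of two.

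We next turn to finite databases. Split $2N$ independent cases into $N$ pairs, and let $\bar A_m$ be the average of $Wf_m$ over the pairs. Given a threshold $\tau>0$, define

$$R(a,b,j,K)=\frac{\bar A_1}{\bar A_0}+\sqrt{\max\Big\{0,\Big(\frac{\bar A_1}{\bar A_0}\Big)^2-\frac{\bar A_2}{\bar A_0}\Big\}} \tag{8}$$

if $\bar A_0\le-\tau$, and $R(a,b,j,K)=+\infty$ otherwise.

This estimate is reliable when $K$ contains $\partial a$, but $\partial a$ is unknown. Following an idea of[3], we check each candidate neighborhood against all of its small enlargements. In the algorithm below, $K$ and $L$ range over sets of at most $\Delta$ nodes other than $a$ and $j$, and $b$ ranges over the nodes outside $K\cup L\cup\{a,j\}$.

> **for** $j=1$ *to* $n$ **do**
>
> $\quad$ **for** each $a\ne j$ **do**
>
> $\qquad R_j(a)\leftarrow\min_K\max_L\min_b R(a,b,j,K\cup L)$
>
> $\quad\bar\rho_j\leftarrow$ the $(\Delta+1)^{th}$ smallest of the numbers $R_j(a)$

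**Theorem 4:** Let $P$ have degree at most $\Delta$, and let $\rho_i\ge\rho>0$ for all $i$. Suppose that $P(e_a)\ge\gamma p_\emptyset$ for at least $2\Delta+3$ nodes $a$, where $\gamma>0$, and that

$$0<\tau\le\beta\,p_\emptyset\,\gamma^2\rho^{2\Delta+2}.$$

Let $\epsilon,\zeta\in(0,1)$.

1) If $N\ge648\,\tau^{-2}\epsilon^{-4}\ln(6n^{2\Delta+3}/\zeta)$, then with probability at least $1-\zeta$ we have $|\bar\rho_j-\rho_j|\le\epsilon$ for all $j$. The algorithm takes $O((\Delta+1)n^{2\Delta+3}N)$ operations.

2) For fixed $k,\Delta,\tau$ and $\rho$, the removed fraction $\beta/(1+\beta)$ and all marginal probabilities of $P$ on at most $k$ nodes can be estimated within $\epsilon$, with probability at least $1-\zeta$, from $O(\epsilon^{-4}\log(n/\zeta))$ cases in polynomial time.

The proof is in the appendix. Part 2 allows any structure learner that uses only low-order marginals to be run as if the data were ideal. The algorithms of[3] are of this kind.

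The factor $\tau^{-2}$ grows like $\beta^{-2}$ when few null cases are removed, and this rate cannot be improved. Let $n=2\Delta+3$ and $0<\beta\le3^{-n}/2$. Let $M$ have independent nodes with priors $1/3$ and no noise. Let $M'$ be the same, except that node 1 has prior $1/6$ and noise level $1/4$. The two observed distributions differ in just two cells, by $\beta/4$ in each, and every cell has probability at least $3^{-n}/2$. Their $\chi^2$ divergence, and hence their Kullback–Leibler divergence, is at most $3^n\beta^2/4$. By Pinsker's inequality, telling them apart takes $\Omega(\beta^{-2})$ cases for fixed $\Delta$.

## 5 Networks of Unbounded Degree

In diagnostic networks one disorder may have many symptoms, so Markov blankets can be large. In this section we give two results without a degree bound. Both are proved in the appendix.

The first concerns the setting of[14], namely noisy-or networks in which every link goes from a smaller to a larger subscript.

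**Theorem 5:** Let $M$ and $M'$ be indistinguishable, where $P$ and $P'$ are noisy-or networks with the same node order. If $\beta>0$ and $P$ has at least three roots, then $M=M'$, and the two networks have the same links, priors and causal strengths. For every $n\ge2$ the statement fails if three is replaced by two.

The two target networks of[14] have 10 and 12 roots. Their noisy non-null data therefore determine them exactly, without knowledge of the roots, of $\beta$, or of the noise levels.

The second result shows that the phenomenon does not depend on binary variables or on symmetric noise. Let each variable take between 2 and $r$ values, one of which is 0. Suppose the variables are reported independently, and that node $i$ reports $u$ with probability $T_i(u|v)$ when its true value is $v$. We call the square matrix $T_i$ *regular* if it is invertible and

$$T_i(0|0)>T_i(0|v)\quad\text{for all }v\ne0. \tag{9}$$

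In other words, a normal report is most likely when the variable really is normal.

**Theorem 6:** For all $d$ and $r$ there is an $n_0$ with the following property. Let $P$ and $P'$ be strictly positive belief networks on $n\ge n_0$ nodes, each with at most $d$ parents per node and with possibly different node orders. Let $\beta,\beta'>0$, and let all $T_i$ and $T_i'$ be regular. If $(P,\beta,T)$ and $(P',\beta',T')$ are indistinguishable, then $\beta=\beta'$ and $T_i(\cdot|0)=T_i'(\cdot|0)$ for every $i$.

It follows that $P=P'$ whenever the noise matrices come from a family whose members are determined by $T_i(\cdot|0)$. One such family is the inversion noise of Section 2. Another replaces a value, with an unknown probability less than one, by a uniformly random value.

Some restriction of this kind is needed to recover $P$. If an isolated binary node is sometimes reported normal when it is abnormal, the effect is the same as that of a smaller prior.

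## 6 Conclusions

We have shown that removing null cases makes unknown noise identifiable in belief networks. For networks of bounded degree the noise levels are given by an explicit formula and can be learned in polynomial time. For ordered noisy-or networks, three roots are enough. When the noise levels are unknown, a database of abnormal cases can therefore determine more than a representative sample does.

The results have several limitations. Null cases must be removed according to their true values, before noise is added. If they are removed afterwards, the data are a function of the complete noisy data and nothing is gained. The sample size in Theorem 4 is small only when $\beta$, $p_\emptyset$ and $\gamma$ are not small. We have not tried to optimize its dependence on $\epsilon$ or the running time, and we have not tested the algorithm experimentally. Theorems 5 and 6 establish uniqueness but give no sample bounds.

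Two questions remain open. One is the exact number of spontaneous nodes needed when the structure is unknown, which lies between $\Delta+3$ and $2\Delta+3$. The other is whether $n_0$ in Theorem 6, which our proof makes very large, can be polynomial in $d$.

## Appendix

### 1. Proof of Theorem 4.

Let $\alpha=\tau\epsilon^2/18$. There are at most $n^{2\Delta+3}$ tuples $(a,b,j,K)$ with $|K|\le2\Delta$, and at most as many choices of $(a,b,j,K,L)$ in the algorithm. This gives the running time.

Since $|Wf_m|\le1$, Hoeffding's inequality bounds the probability that $|\bar A_m-A_m|>\alpha$ by $2e^{-N\alpha^2/2}$. With probability at least $1-\zeta$, all the averages are therefore within $\alpha$ of their means. Assume that this holds.

Call a tuple $(a,b,j,K)$ *valid* if $K\supseteq\partial a$. Theorem 1 applies to every valid tuple. Let $S$ be a set of $2\Delta+3$ nodes with $P(e_a)\ge\gamma p_\emptyset$. We need two facts.

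*(a) For a valid tuple, either $R=+\infty$ or $|R-\rho_j|\le\epsilon$.*

If $R$ is finite, then $|\bar A_0|\ge\tau>\alpha$, so $A_0\ne0$. Put $s_m=A_m/A_0\in[-1,1]$ for $m=1,2$, and let $\kappa=2\alpha/\tau=\epsilon^2/9$. Then

$$\Big|\frac{\bar A_m}{\bar A_0}-s_m\Big|=\frac{|(\bar A_m-A_m)-s_m(\bar A_0-A_0)|}{|\bar A_0|}\le\kappa.$$

The quantities under the square roots in Eqs. (7) and (8) differ by at most $\kappa(2+\kappa)+\kappa\le4\kappa$. Hence $|R-\rho_j|\le\kappa+2\sqrt\kappa\le\epsilon$.

*(b) For a valid tuple with $a,b\in S$, $R$ is finite.*

The nodes $a$ and $b$ are not adjacent, so $P(F)\ge\gamma^2p_\emptyset$ by Eq. (1). Then $A_0\le-2\tau$ by Eq. (6), and so $\bar A_0\le-\tau$.

Now fix $j$, and let $a\ne j$ be any node not adjacent to $j$. For every $K$, the choice $L=\partial a$ is allowed and makes the tuple valid for every $b$. By (a),

$$R_j(a)\ge\rho_j-\epsilon. \tag{10}$$

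Suppose in addition that $a\in S$, and choose $K=\partial a$. For every $L$ the set $K\cup L\cup\{a,j\}$ has at most $2\Delta+2$ nodes, so some $b\in S$ lies outside it. By (a) and (b),

$$R_j(a)\le\rho_j+\epsilon. \tag{11}$$

Eq. (10) fails for at most $\Delta$ nodes $a$, and Eq. (11) holds for at least $\Delta+2$. The $(\Delta+1)^{th}$ smallest value thus satisfies both. This proves part 1.

For part 2, truncate each $\bar\rho_i$ to $[\rho,1]$ and put $\bar\eta_i=(1-\bar\rho_i)/2$. Using $O(\epsilon^{-2}\log(n/\zeta))$ fresh cases, compute for every tuple the empirical version $\bar B$ of Eq. (5), with $\bar\eta$ in place of $\eta$. The product has at most $2\Delta+2$ factors, each in $[-1,1]$ and each changed by at most $\epsilon/2$. With probability at least $1-\zeta$, Hoeffding's inequality gives $|\bar B-B|\le(\Delta+2)\epsilon$ for all tuples.

Put $z=1/\beta$ and $t=1/(1+z)=\beta/(1+\beta)$. For a tuple with $\bar A_0\le-\tau$, let

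$$\bar z=\max\{0,-2\bar B/\bar A_0\},\qquad \bar t=1/(1+\bar z).$$

For other tuples let $\bar t=+\infty$. For a valid tuple, Eq. (6) gives $2B+zA_0=0$. Hence, when $\bar t$ is finite,

$$|\bar t-t|\le\frac{|\bar z-z|}{1+z}\le\frac{2(\Delta+2)\epsilon+z\alpha}{\tau(1+z)}=O(\epsilon).$$

So $\bar t$ has properties (a) and (b), with target $t$ and error $O(\epsilon)$. Running the algorithm for one node $j$, with $\bar t$ in place of $R$, estimates $t$ within $O(\epsilon)$.

Finally, $P=(1-t)\hat P+t\,\delta_{\mathbf 0}$, and for any set $U$ and instantiation $u$,

$$\hat P(v_U=u)=E\prod_{i\in U}\frac12\Big(1+\frac{(1-2u_i)(1-2v_i^*)}{\rho_i}\Big).$$

For $|U|\le k$, the product is bounded and is Lipschitz in the $\rho_i\in[\rho,1]$, with constants depending only on $k$ and $\rho$. Substituting the $\bar\rho_i$ and averaging over $O(\epsilon^{-2}\log(n/\zeta))$ fresh cases gives all these marginals within $O(\epsilon)$, with probability at least $1-\zeta$. Rescaling $\epsilon$ and $\zeta$ by constants completes the proof. □

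### 2. Proof of Theorem 5.

*Step 1: the first three roots agree.* For $i\neq j$ let $C_{ij}$ be the covariance of $v_i^*$ and $v_j^*$. It equals $\rho_i\rho_j$ times the covariance of $v_i$ and $v_j$ under $\hat P$. Node 1 is always a root, and every noisy-or model has the following properties.

(a) If $\beta>0$ and $i,j$ are distinct roots, then $C_{ij}<0$.

(b) If $\beta=0$, then $C_{1j}\ge0$ for all $j>1$.

(c) If a non-root $j$ is preceded by at most two roots, then $C_{ij}\ge0$ for one of these roots $i$.

For (a), the covariance under $\hat P$ is $-\beta(1+\beta)P(v_i=1)P(v_j=1)$. Property (b) follows from the monotonicity noted after Eq. (2).

For (c), let $f$ be the probability that $v_j=1$, given the values of the preceding roots. The function $f$ is monotone and vanishes when those roots are all zero. It is therefore also the conditional probability under $\hat P$. With one preceding root the claim is immediate. With two, name them $i$ and $i'$ so that $f(1,0)\ge f(0,1)$, where the first argument is $v_i$. Then $f\ge f(1,0)$ when $v_i=1$, and $f\le f(1,0)$ when $v_i=0$. Hence

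$$\mathrm{Cov}_{\hat P}(v_i,v_j)=E_{\hat P}\big[(v_i-E_{\hat P}v_i)(f-f(1,0))\big]\ge0.$$

Let $1<k<l$ be the first three roots of $P$. By (a), $C_{1k}$, $C_{1l}$ and $C_{kl}$ are negative, so $\beta'>0$ by (b). In either model, (a) and (c) show that a second root exists and is the least $j>1$ with $C_{1j}<0$. It is therefore $k$ in both. In the same way, a third root exists and is the least $j>k$ with $C_{1j}<0$ and $C_{kj}<0$. It is therefore $l$ in both.

*Step 2: the noise levels agree up to node $l$ and at all common roots.* We apply Theorem 1 with $K=\emptyset$. For $j<l$, take $a=l$ and any $b\in\{1,k\}\setminus\{j\}$. The required independence holds in both models, because a root is independent of all earlier nodes jointly. For a node $j\ge l$ which is a root in both models, take $a=1$ and $b=k$. In each case $A_0\ne0$, so $\eta_j=\eta'_j$. Eq. (6) with $(a,b,j)=(1,k,l)$ then gives $\beta=\beta'$.

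*Step 3: the remaining noise levels agree.* Let $j>l$, and assume by induction that $\eta_i=\eta_i'$ for all $i<j$. Inverting the noise on these nodes shows that $(v_1,\dots,v_{j-1},v_j^*)$ has the same distribution among the retained cases of both models. Define

$$g(z)=\Pr\big(v_j^*=0\mid (v_1,\dots,v_{j-1})=z\big)$$

for $z$ equal to $e_1$, $e_k$, $e_1+e_k$ or the all-one vector $\mathbf 1$. These four instantiations have positive probability in both models, so the values of $g$ are common to both. They are also non-null, so $g$ is unaffected by the removal of null cases.

If $j$ is a root, then $g$ is constant. If it is not, then

$$g(z)=\eta_j+\rho_j\prod_{i<j}(1-c_{ij}z_i), \tag{12}$$

which is not constant. Indeed, $g(\mathbf 1)=g(e_1)=g(e_k)$ would force every $c_{ij}$ to vanish. So $j$ is a root in both models or in neither, and Step 2 covers the first possibility.

Suppose that $j$ is a root in neither. Put $g_1=g(e_1)$, $g_2=g(e_k)$ and $g_3=g(e_1+e_k)$, and consider the monic quadratic

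$$h(s)=(g_3-s)(1-2s)-(g_1-s)(g_2-s).$$

By Eq. (12), both $\eta_j$ and $\eta_j'$ are zeros of $h$, and both are smaller than $g_3$. Also $g_3\le g_1,g_2$, so

$$h(g_3)=-(g_1-g_3)(g_2-g_3)\le0.$$

Thus $h$ has at most one zero below $g_3$, and $\eta_j=\eta'_j$.

We now have $\eta=\eta'$ and $\beta=\beta'$, so $P=P'$. This distribution determines the network. The probability $P(v_j=1\mid v_1=\dots=v_{j-1}=0)$ is the prior of $j$ if $j$ is a root, and is zero otherwise. For a non-root $j$, evaluate Eq. (2) at the instantiation whose first $i$ entries are one and whose others are zero. These instantiations have positive probability, and the ratio of the values for $i$ and $i-1$ is $1-c_{ij}$.

*Two roots do not suffice.* In the proof of Theorem 3, let $Q$ be any noisy-or network on $n-1$ nodes with a single root. Under $Q$ a case is null exactly when the root is zero, so $Q'$ is the same network with a larger prior. The two indistinguishable models are then noisy-or networks with two roots each. They differ in their priors, their noise levels and their values of $\beta$. □

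### 3. Proof of Theorem 6.

We construct a function of the observed case whose mean is zero under both complete noisy distributions, so that only the removed cases contribute to its mean under $P^*$. Each unwanted term is cancelled on its own group of nodes, as in the usual proof that distinct product vectors with many factors are linearly independent.

The groups come from the sunflower lemma of Erdős and Rado[6]: among more than $k!(m-1)^k$ distinct sets of size at most $k$, there are $m$ whose pairwise intersections all equal one set $K$. Put

$$k=4d(d+1)+1,\qquad m=4r^k,\qquad n_0=2k\cdot k!\,m^k.$$

Let $H$ join two nodes if one is in the Markov blanket of the other in either network. Each network contributes at most $nd(d+1)/2$ edges, so at least $n/2$ nodes have degree less than $k$. Choosing greedily among them gives at least $n/(2k)$ pairwise non-adjacent nodes.

Apply the sunflower lemma to the sets consisting of one such node and its neighbors. We obtain a set $K$ with $|K|\le k$, and $m$ pairwise disjoint *petals* outside $K$. Each petal has the form $\{b\}\cup U$, where the neighbors of its center $b$ are exactly $K\cup U$.

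Write $\nu_i=T_i(\cdot|0)$ and $\nu=\prod_i\nu_i$, and let $TP$ be the distribution of a case drawn from $P$ and passed through the noise. Use primes for the second model. Then

$$P^*=(1+\beta)TP-\beta\nu=(1+\beta')T'P'-\beta'\nu'. \tag{13}$$

Fix a node $j$, and discard the petal containing it if there is one. At least $4r^k-1$ petals remain. After exchanging the two models if necessary, at least $2r^k$ of their centers satisfy $\nu_b(0)\ge\nu'_b(0)$. Assign a different one of these petals to each pair consisting of a model and an instantiation $z$ of $v_K$.

Consider one such pair, with petal $\{b\}\cup U$. In this paragraph, probabilities and expectations refer to the model of the pair with no null cases removed, unless marked by $\nu$. The noise matrices are invertible, so for each instantiation $y$ of $v_U$ there is a unique function $\psi_y$ with

$$E[\psi_y(v_U^*)\mid v_U]=\mathbf 1[v_U=y].$$

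By uniqueness these functions sum to one, so we can choose $y$ with $E_\nu\psi_y\ne0$. (If $U$ is empty, $\psi_y=1$.) Define

$$\theta=\Pr(v_b^*=0\mid v_K=z,\ v_U=y),\qquad \phi=\psi_y(v_U^*)\big(\mathbf 1[v_b^*=0]-\theta\big).$$

Strict positivity and Eq. (9) give $\theta<\max\{\nu_b(0),\nu_b'(0)\}=\nu_b(0)$. Therefore $E_\nu\phi\neq0$.

Let $\Phi$ be the product of the functions $\phi$ over all the pairs. The petals are disjoint and $\nu$ is a product distribution, so $E_\nu\Phi\ne0$. We claim that for every function $f$ of $v_j^*$,

$$E_{TP}[\Phi f]=E_{T'P'}[\Phi f]=0. \tag{14}$$

Consider the first model on the event $v_K=z$, and let $\phi$ be the factor assigned to this pair. Given the whole true case $v$, this factor is independent of the other factors of $\Phi f$, and its conditional mean is

$$\mathbf 1[v_U=y]\,\big(T_b(0|v_b)-\theta\big). \tag{15}$$

The conditional mean of the other factors does not involve $v_b$. Now average over $v_b$, given all the other true values. Its conditional distribution depends only on $v_K$ and $v_U$, so Eq. (15) averages to zero by the definition of $\theta$. Summing over $z$ proves the claim for the first model, and the same argument applies to the second.

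Since $\Phi$ does not involve node $j$, Eqs. (13) and (14) give

$$\beta\,E_\nu[\Phi]\,E_{\nu_j}[f]=\beta'\,E_{\nu'}[\Phi]\,E_{\nu'_j}[f].$$

Taking $f=1$ shows that $\beta E_\nu\Phi=\beta'E_{\nu'}\Phi\ne0$. Dividing by this number gives $\nu_j=\nu'_j$. As $j$ was arbitrary, $\nu=\nu'$, and the equation for $f=1$ then gives $\beta=\beta'$. □

## References

1. E. Allman, C. Matias, and J. Rhodes, "Identifiability of Parameters in Latent Structure Models with Many Observed Variables", *Annals of Statistics*, **37**, 3099-3132, 2009.

2. T. Anderson, "On Estimation of Parameters in Latent Structure Analysis", *Psychometrika*, **19**, 1-10, 1954.

3. G. Bresler, E. Mossel, and A. Sly, "Reconstruction of Markov Random Fields from Samples: Some Observations and Algorithms", in *Proceedings of APPROX-RANDOM*, 343-356, 2008.

4. M. Casanellas, M. Garrote-López, and P. Zwiernik, "Robust Estimation of Tree Structured Models", preprint, 2021.

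5. G. Cooper and E. Herskovits, "A Bayesian Method for the Induction of Probabilistic Networks from Data", *Machine Learning*, **9**, 309-347, 1992.

6. P. Erdős and R. Rado, "Intersection Theorems for Systems of Sets", *Journal of the London Mathematical Society*, **35**, 85-90, 1960.

7. S. Fienberg, "The Multiple Recapture Census for Closed Populations and Incomplete $2^k$ Contingency Tables", *Biometrika*, **59**, 591-603, 1972.

8. J. Ginibre, "General Formulation of Griffiths' Inequalities", *Communications in Mathematical Physics*, **16**, 310-328, 1970.

9. S. Goel, D. Kane, and A. Klivans, "Learning Ising Models with Independent Failures", arXiv:1902.04728, 2019.

10. Y. Halpern and D. Sontag, "Unsupervised Learning of Noisy-Or Bayesian Networks", arXiv:1309.6834, 2013.

11. A. Katiyar, S. Basu, V. Shah, and C. Caramanis, "Recoverability Landscape of Tree Structured Markov Random Fields under Symmetric Noise", arXiv:2102.08554, 2021.

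12. A. Katiyar, V. Shah, and C. Caramanis, "Robust Estimation of Tree Structured Ising Models", arXiv:2006.05601, 2020.

13. J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, San Mateo: Morgan Kaufmann, 1988.

14. Y. Peng, Z. Zhou, and S. Cho, "Constructing Belief Networks From Realistic Data", *International Journal of Intelligent Systems*, **14**, 1999.
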